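\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\opt}{\mathtt{OPT}}
\newcommand{\Last}{\mathrm{Last}}
\newcommand{\eps}{\varepsilon}

\title{Bi-Criteria Metric Distortion on the Line Without Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that voters and candidates lie on a line, with the candidates at distinct points, and that a voting rule sees only how each voter ranks the candidates by distance. Banihashem et al.\ proved that such a rule can select two candidates, one of which minimizes the total distance to the voters. Their proof, like an earlier one of Anshelevich and Postl, recovers a left-to-right order from the rankings and then searches around the median voter.

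We give a proof of a few lines that uses neither the order nor the median. Take any three candidates and restrict the rankings to them. Among those that somebody ranks last, discard one with the fewest first places. Repeat until two candidates remain. We also give a short proof, again without sorting, of the companion result for the maximum distance on the line: for $k\in\{2,3,4\}$, the best deterministic $k$-committee rule has ratio $3-k/2$ against an optimal single candidate.
\end{abstract}

\section{Introduction}

A ranked ballot tells us which of two candidates a voter prefers, but not by how much. The \emph{distortion} of a voting rule~\cite{PR} measures the price of this missing information. In the metric version~\cite{ABEPS}, voters and candidates are points of a metric space, and each voter ranks the candidates from nearest to farthest. The rule sees only the rankings. It tries to minimize either the sum of the voters' distances to the winner (the utilitarian objective) or the largest of them (the egalitarian objective).

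For the utilitarian objective, a deterministic rule that elects one candidate cannot guarantee a ratio below $3$, even on a line~\cite{ABEPS}. Banihashem et al.~\cite{BCC} asked how much is gained if the rule may elect a small committee, each voter is served by the nearest member, and the benchmark is still the best single candidate. On the line they showed that the loss disappears: two members suffice for the sum, and four for the maximum.

Most of the effort in their upper bounds goes into recovering the order of the voters and the relevant candidates from the ballots. Is this necessary? We show that it is not. The only positional fact that a rule needs to exploit is that a candidate lying between two others is never ranked below both.

\subsection{Our contribution}

Our main contribution is a simpler proof of the following theorem. Here and below, candidates occupy distinct points. This assumption is already implied by the definitions of~\cite{BCC}; see Section~\ref{sec:prelim}.

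\begin{theorem}[{\cite[Theorem 1]{BCC}}]\label{thm:sum}
On the line metric, there is a deterministic rule that selects at most two candidates, one of which is optimal for the sum-cost. In particular, its 1-distortion is $1$.
\end{theorem}

The earlier proofs~\cite{AP,BCC} take the four steps in Table~\ref{tab:steps}. The first three produce a particular triple of consecutive candidates that contains an optimum. The fourth discards one end of that triple by counting voters. The count is due to those papers. What we add is the observation that it applies to \emph{every} triple, and that the rankings restricted to the triple already show which candidate to discard. The fourth step can therefore be repeated, and the first three are not needed. The whole proof consists of Lemmas~\ref{lm:middle} and~\ref{lm:discard}, and the rule takes $O(nm)$ time for $n$ voters and $m$ candidates.

\begin{table}[ht]
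\centering
\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Step} & \textbf{\cite{AP,BCC}} & \textbf{This paper}\\
\midrule
Recover the order of the relevant candidates & yes & no\\
Find the favorite of a median voter & yes & no\\
Prove that it or a neighbor is optimal & yes & no\\
Discard one of three candidates by a count & yes & yes\\
\bottomrule
\end{tabular}
\caption{The steps used to prove Theorem~\ref{thm:sum}.}
\label{tab:steps}
\end{table}

Looking at last-ranked candidates also removes the sorting from the egalitarian result.

\begin{theorem}[{\cite[Theorem 3]{BCC}}]\label{thm:max}
Let $k\in\{2,3,4\}$. On the line metric with the max-cost, some deterministic rule that selects at most $k$ candidates has 1-distortion $3-k/2$, and no such rule has a smaller one.
\end{theorem}

A single calculation gives all three upper bounds. The lower bounds are adapted from~\cite{BCC} and are included for completeness. None of our proofs relies on an outside result. The theorems of~\cite{BCC} on planar and general metrics are separate from these two, and we do not revisit them.

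\subsection{Related works}

The closest earlier work is that of Anshelevich and Postl~\cite{AP}. On the way to a randomized rule of distortion $2$ on the line, they narrow the search for an optimum to the median voter's favorite and its two neighbors. They then drop one neighbor by comparing how many voters prefer each to the favorite. Thus the substance of Theorem~\ref{thm:sum} predates~\cite{BCC}. For the orders of voters and candidates they rely on Elkind and Faliszewski~\cite{EF}. Anshelevich et al.~\cite{AFJV} use the same reduction in their study of threshold approvals.

Babashah et al.~\cite{BKSS} study committees with additive costs on the line. They give a simpler way to order the candidates once the Pareto-dominated ones are removed, and they obtain the median voter's ranking from majority comparisons. This shortens the first two steps of Table~\ref{tab:steps}, which we omit entirely. Our max-cost rule begins with the same removal of dominated candidates; our sum-cost rule has no preprocessing.

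That the middle of three candidates is never ranked last is a classical property of single-peaked preferences~\cite{Black,Sen}. Peeling off last-ranked candidates, as our max-cost rule does, is a standard device for recognizing such preferences~\cite{ELO}.

For general metrics and the sum-cost, the best distortion of a deterministic single-winner rule is $3$~\cite{GHS}. Peters~\cite{Peters} recently used undominated committees to show that five candidates achieve 1-distortion at most $2.7384$ in that setting.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Election.} There is a set $V$ of $n\ge1$ voters and a set $C$ of $m\ge1$ candidates. Each voter $v$ reports a strict ranking $\succ_v$ of $C$. For a nonempty set $S\subseteq C$, define
\[
\Last(S)=\{c\in S:\text{ some voter ranks $c$ last among the members of $S$}\}.
\]

\paragraph{Line metric.} Voters and candidates have hidden positions in $\mathbb R$, which we denote by the same letters, and $d(x,y)=|x-y|$. The candidates' positions are distinct, while the voters' positions are unrestricted. The rankings are \emph{consistent} with the positions: $a\succ_v b$ implies $d(v,a)\le d(v,b)$. A voter equidistant from two candidates may rank them either way.

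In~\cite{BCC}, consistency requires $a\succ_v b$ whenever $a\ne b$ and $d(v,a)\le d(v,b)$. This excludes all ties, and hence also excludes two candidates at one point. Every instance of that model is therefore an instance of ours.

\paragraph{Social cost.} For a nonempty committee $S\subseteq C$, let $d(v,S)=\min_{c\in S}d(v,c)$. Its \emph{sum-cost} and \emph{max-cost} are
\[
\cost_s(S)=\sum_{v\in V}d(v,S),\qquad \cost_m(S)=\max_{v\in V}d(v,S).
\]
For either objective we write $\cost(c)$ for $\cost(\{c\})$ and set $\opt=\min_{c\in C}\cost(c)$. A candidate attaining this minimum is \emph{optimal}.

\paragraph{Voting rule and distortion.} A deterministic rule maps the rankings to a committee $S$. Its \emph{1-distortion} is the least $\alpha$ such that $\cost(S)\le\alpha\cdot\opt$ for every election and all consistent positions. Elections with a single voter show that $\alpha\ge1$. Adding members never increases the cost, so a committee that is too small can be padded arbitrarily.

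\section{Line metric upper bounds}

Both of our rules rest on the following fact.

\begin{lemma}\label{lm:middle}
Only the leftmost and the rightmost member of $S$ can belong to $\Last(S)$.
\end{lemma}
\begin{proof}
Let $a<b<c$ be candidates. A voter $v\le b$ is strictly closer to $b$ than to $c$, and a voter $v\ge b$ is strictly closer to $b$ than to $a$. So nobody ranks $b$ below both $a$ and $c$.
\end{proof}

\subsection{Sum-cost objective}

Algorithm~\ref{alg:sum} discards candidates one at a time, using only the rankings. All choices that it leaves open may be made in any fixed way.

\begin{algorithm}[ht]
\caption{Elimination by triples}\label{alg:sum}
\textbf{Input:} The voters' rankings of $C$.\\
\textbf{Output:} A committee of at most two candidates.
\begin{algorithmic}[1]
\State $S\gets C$
\While{$|S|\ge3$}
  \State Pick any three candidates $T\subseteq S$.
  \State For $x\in T$, let $n_x$ be the number of voters who rank $x$ first within $T$.
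  \State Remove from $S$ a candidate $x\in\Last(T)$ that minimizes $n_x$ over $\Last(T)$.
\EndWhile
\State \Return $S$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:discard}
In each round, the middle candidate of $T$ is kept, and its sum-cost is at most that of the removed candidate.
\end{lemma}
\begin{proof}
Let $T$ consist of $a<b<c$. By Lemma~\ref{lm:middle}, $\Last(T)\subseteq\{a,c\}$. Reflecting the line if necessary, assume that $c$ is removed.

If $a\notin\Last(T)$, then every voter ranks $c$ last in $T$, so $\cost_s(b)\le\cost_s(c)$. Otherwise, the choice of $c$ gives $n_a\ge n_c$. For each voter $v$, according to its first choice in $T$,
\[
d(v,c)-d(v,b)\ \ge\
\begin{cases}
\phantom{-}d(b,c) & \text{if $a$ is first, since then $v<b<c$},\\
\phantom{-}0 & \text{if $b$ is first, by consistency},\\
-d(b,c) & \text{if $c$ is first, by the triangle inequality}.
\end{cases}
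\]
Summing over the voters gives $\cost_s(c)-\cost_s(b)\ge(n_a-n_c)\,d(b,c)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
By Lemma~\ref{lm:discard}, no round changes $\min_{c\in S}\cost_s(c)$. Hence the final set $S$, which has at most two members, contains an optimal candidate. In particular, $\cost_s(S)\le\opt$.
\end{proof}

There are fewer than $m$ rounds, and each needs three pairwise comparisons per voter. The running time is therefore $O(nm)$.

\subsection{Max-cost objective}

Say that a candidate $a$ \emph{dominates} a candidate $b$ if every voter prefers $a$ to $b$. Let $P$ be the set of undominated candidates. Domination is a strict partial order, so every candidate outside $P$ is dominated by a member of $P$. Hence $P$ contains an optimal candidate. Inside $P$, last places identify both ends of any set.

\begin{lemma}\label{lm:ends}
For every nonempty $S\subseteq P$, we have $\Last(S)=\{\min S,\max S\}$.
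\end{lemma}
\begin{proof}
This is clear if $|S|=1$. Otherwise $\Last(S)$ has at least two members, because a candidate that every voter ranks last in $S$ would be dominated. Now apply Lemma~\ref{lm:middle}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:max}]
If $|P|\le k$, select $P$, whose cost is at most $\opt$. Otherwise, select the committee $W$ consisting of
\[
\Last(P)\quad\text{and any $k-2$ members of}\quad\Last\bigl(P\setminus\Last(P)\bigr).
\]
For the analysis, write $P=\{p_1<\dots<p_t\}$, where $t>k$. By Lemma~\ref{lm:ends}, $W$ is well defined. It consists of the $i$ leftmost and the $j$ rightmost members of $P$, for some $i,j\in\{1,2\}$ with $i+j=k$. All of $P\setminus W$ lies between the selected candidates $a=p_i$ and $b=p_{t+1-j}$.

Put the origin at an optimal candidate $o\in P$ and let $R=\opt$, so that all voters lie in $[-R,R]$. We have $p_1\ge-2R$, as otherwise $o$ would dominate $p_1$. We have $p_2\ge-R$, as otherwise $p_2$ would dominate $p_1$. Thus $a\ge-(3-i)R$, and symmetrically $b\le(3-j)R$. It follows that
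\[
b-a\le(6-k)R.
\]
A voter in $[a,b]$ is therefore within $(3-k/2)R$ of $a$ or $b$. For a voter $v$ outside $[a,b]$, a nearest member of $P$ belongs to $W$, so $d(v,W)\le d(v,o)\le R\le(3-k/2)R$.
\end{proof}

\section{Lower bounds on the distortion}

We finish Theorem~\ref{thm:max} with variants of the examples in~\cite{BCC}. They have no ties, so they are also valid in the model of that paper.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:max}]
For $k=4$ the bound is $1$, which holds for every rule. For $k\in\{2,3\}$, take candidates $c_1,\dots,c_{k+1}$ and voters $v_1,\dots,v_4$ with the following rankings, listed by index from best to worst:
\[
k=2:\quad 123,\ 213,\ 231,\ 321;\qquad\qquad
k=3:\quad 1234,\ 2134,\ 3421,\ 4321.
\]
The rule must omit some candidate. Each profile is unchanged when the numberings of candidates and voters are both reversed, so it suffices to treat the omission of $c_1$ or $c_2$. For $0<\eps<1/10$, each row below gives positions that induce the required rankings.
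\[
\begin{array}{@{}ccllcc@{}}
\toprule
k&\text{Omitted}&c_1,\dots,c_{k+1}&v_1,\dots,v_4&\text{Voter}&\text{Distance}\\
\midrule
2&c_1&0,\ 1-4\eps,\ 1&-1,\ \tfrac12-\eps,\ 1-4\eps,\ 1&v_1&2-4\eps\\[2pt]
2&c_2&-2+\eps,\ 0,\ 2-\eps&-1,\ -\eps,\ \eps,\ 1&v_2&2-2\eps\\[2pt]
3&c_1&0,\ 1-4\eps,\ 1-\eps,\ 1&-1,\ \tfrac12-\eps,\ 1-\eps,\ 1&v_1&2-4\eps\\[2pt]
3&c_2&-2+\eps,\ 0,\ 1-\eps,\ 1&-1,\ -\tfrac12-\eps,\ 1-\eps,\ 1&v_2&\tfrac32-2\eps\\
\bottomrule
\end{array}
\]
In every row the omitted candidate is at $0$ and the extreme voters are at $\pm1$, so $\opt=1$. The last column is the distance from the indicated voter to the nearest candidate other than the omitted one. The committee therefore costs at least $3-k/2-4\eps$. Letting $\eps\to0$ completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:sum} cannot be extended to a model that allows both coinciding candidates and arbitrary tie-breaking. Take three voters with rankings $a\succ b\succ c$, $b\succ c\succ a$, and $c\succ a\succ b$. By cyclic symmetry, suppose that the rule omits $c$. Place $a$ and $b$ at $0$, the first two voters at $1$, and $c$ and the third voter at $2$. Then $\cost_s(c)=2$, while $\cost_s(\{a,b\})=4$.
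\end{remark}

\end{document}
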